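\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\p}{\mathbf{p}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Hard and Soft Budgets in Price Competition with Production Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borodin, Lev and Strangway~\cite{BLS} studied vendors who each post a price for one item, facing a single buyer with a budget. They asked what production costs do to this game, and whether a budget can leave it without an equilibrium. We settle when pure Nash equilibria (PNE) are guaranteed, and how good the best one must be, for vendors who have costs and do not price below them.

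Under a hard budget, an additive market with seven vendors may have no PNE, whatever the tie-breaking. Deciding whether an additive market has a PNE is $\Sigma_2^p$-complete. When one exists, the price of stability can exceed $n-10$ for $n$ vendors. Non-existence and inefficiency persist if the buyer may exceed the budget for a fixed fee, however small.

In contrast, if the fee rises continuously from zero, however steeply, then every monotone valuation admits a PNE under suitable tie-breaking, and an $\epsilon$-PNE under all tie-breaking. For subadditive valuations the price of stability is then at most $2$, and this constant cannot be improved. Welfare here is value minus production cost, with any fee treated as a transfer.
\end{abstract}

\noindent\textbf{Keywords:} pricing, budget, production costs, Nash equilibrium, price of stability

\section{Introduction}

A firm that assembles a service from data feeds, software modules or freelancers usually buys at posted prices. Each supplier sets its own price and has its own costs to cover, and the firm has a limited amount to spend. Can prices settle in such a market, and is the money well spent when they do?

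Without a budget the answer is reassuring. Babaioff, Nisan and Paes Leme~\cite{BNP} showed that single-item vendors facing one buyer have a pure equilibrium that maximizes welfare, even when items are costly to produce. Borodin, Lev and Strangway~\cite{BLS} introduced a budget, assumed zero costs, and studied the equilibria that clear the market. Among the problems they left open were the role of costs and the possibility that a budget rules out all equilibria.

Costs give the budget its economic content. With zero costs every item can be supplied within any budget. With positive costs the money may not suffice for everything, and competition has to choose what is produced.

We show that whether it can do so depends on a detail that looks harmless, namely whether the buyer's utility jumps when spending passes the budget. A vendor is kept from raising its price by the bundles to which the buyer could switch. If utility jumps, an attractive bundle is bought when it is just affordable and is no threat at all when it is just unaffordable. There may be no price at which it disciplines the winning vendors without displacing them. Continuity supplies such a price.

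\subsection{Our Contributions}

We let the buyer pay an overdraft fee for spending beyond the budget. The hard budget of~\cite{BLS} is the case of an infinite fee. We call a budget \emph{soft} if the fee rises continuously from zero. A soft budget may still forbid overspending by as much as one cent. Throughout, vendors do not price below cost, equilibria are pure, and welfare is value minus production cost.

We begin with additive valuations. For the hard budget, and for any fee that starts with a jump, we give a market with seven vendors that has no PNE, and no $\epsilon$-PNE for small $\epsilon$ (Theorem~\ref{thm:none}). Using it as a gadget, we prove that existence under a hard budget is $\Sigma_2^p$-complete (Theorem~\ref{thm:sigma}). Unless the polynomial hierarchy collapses, existence therefore cannot be tested in polynomial time, even with an oracle for the buyer's knapsack problem.

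We then turn to soft budgets. Here every monotone valuation admits a PNE under suitable tie-breaking, and an $\epsilon$-PNE under all tie-breaking (Theorem~\ref{thm:soft}). Among fees that are continuous away from zero, the soft ones are thus exactly those that guarantee equilibrium.

Finally, the same line divides efficient markets from inefficient ones. Under a soft budget and a subadditive valuation, some PNE has at least half the welfare of the best set whose production cost fits the budget, and one half is best possible (Theorem~\ref{thm:two}). Under a hard budget, or any jump, the \emph{best} PNE of an additive market can lose a factor of more than $n-10$ (Theorem~\ref{thm:linear}). The linear lower bounds in~\cite{BLS,BDLMP} concern the worst equilibrium.

\subsection{Previous work}

Several extensions of~\cite{BNP} are known to lack pure equilibria. Examples use vendors with several items~\cite{LOBR}, several buyers~\cite{BNP,BR}, or several budgeted buyers of data~\cite{CGSS}. Ours has one additive buyer and one item per vendor. Hard budgets can also destroy competitive equilibria when buyers compete for an item; see Manjunath and Tamura~\cite{MT} and the references there. Agents in that setting take prices as given.

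The closest work with both costs and a budget is that of Bhawalkar et al.~\cite{BDLMP}, who also require prices to be at least costs. They observe that buying the most valuable affordable set admits very poor equilibria, and they replace that rule by a greedy one. For additive values with a matroid constraint they obtain $\epsilon$-equilibria, all of which approach half the optimal value as individual costs become small relative to the budget. Our factor of two concerns welfare, holds for all subadditive valuations, and does not need small costs. It covers the equilibria in which unsold items are priced at cost, rather than all equilibria.

Our existence proof combines two known ideas. One is to raise prices to a maximal point of a polytope, as in~\cite{BNP} and in the menu auctions of Bernheim and Whinston~\cite{BW}. The other is to remove income effects by fixing the buyer's utility level, as in Baldwin et al.~\cite{BEJKT}. Menu auctions without transferable utility were studied by Dixit, Grossman and Helpman~\cite{DGH} and by Ko~\cite{Ko}, who gives an existence theorem for them. Theorem~\ref{thm:soft} is close in spirit to that work. We prove it directly, in the form that the welfare bound needs.

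\section{Preliminaries}

There is a set $N$ of $n$ vendors. Vendor $i$ can produce one item, also called $i$, at cost $c_i\ge0$. It posts a price $p_i\ge c_i$, and its \emph{margin} is $x_i=p_i-c_i$. A price below cost is weakly dominated by the price $c_i$, and we exclude it. We write $p(S)$, $c(S)$ and $x(S)$ for sums over $S\subseteq N$. All data are common knowledge.

\subsection{The Buyer}

The buyer has a monotone valuation $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. It is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$, and \emph{additive} if $v(S)=\sum_{i\in S}v_i$.

The buyer also has a budget $B>0$ and a \emph{fee} $f:[0,\infty)\to[0,\infty]$. We assume that $f(0)=0$, that $f$ is nondecreasing, and that $f$ is continuous on $(0,\infty)$ as a map into $[0,\infty]$. The buyer's utility is
\[
u(S,\p)=v(S)-p(S)-f\bigl(\max\{0,\,p(S)-B\}\bigr).
\]
We omit $\p$ when it is clear. A set is \emph{demanded} if it maximizes utility, and \emph{affordable} if $p(S)\le B$.

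\begin{definition}
The \emph{jump} of the fee is $J=\lim_{t\downarrow0}f(t)$. The budget is \emph{soft} if $J=0$ and \emph{hard} if $J=\infty$.
\end{definition}

\begin{example}\label{ex:fee}
For $\delta>0$, let $f(t)=t/(\delta-t)$ for $t<\delta$ and $f(t)=\infty$ otherwise. This budget is soft, and the buyer always spends less than $B+\delta$ on items.
\end{example}

\subsection{Vendor Utility and Equilibrium}

A \emph{decision rule} selects a demanded set $X(\p)$ for each $\p$. The profit of vendor $i$ is $x_i$ if $i\in X(\p)$, and $0$ otherwise. A price vector is an \emph{$\epsilon$-PNE} if no vendor can increase its profit by more than $\epsilon$ by changing its own price. A PNE is a $0$-PNE. We say that a market has a PNE if it has one under some decision rule. Our negative results therefore do not depend on tie-breaking.

The welfare of a set is $W(S)=v(S)-c(S)$, so prices and fees count as transfers. The benchmark is
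\[
\OPT=\max\{W(S):c(S)\le B\}.
\]
The \emph{price of stability} (PoS) of a market that has a PNE is $\OPT$ divided by the largest welfare of a PNE.

\section{Additive Valuations}

For an additive valuation, call $w_i=v_i-c_i$ the \emph{gain} of item $i$. An affordable set has utility $w(S)-x(S)$.

\subsection{A Market with No PNE}

\begin{theorem}\label{thm:none}
For every budget $B$ and every fee with $J>0$, there are an additive market with seven vendors and an $\epsilon>0$ such that no decision rule has an $\epsilon$-PNE.
\end{theorem}

We first treat the hard budget. Fix $L\ge10^5$ and put $R=5L+410$. The \emph{gadget} has three \emph{large} items $a,b,y$, two identical items $d,d'$, and two identical items $z,z'$:
\[
\begin{array}{l|ccccc}
 & a & b & y & d,d' & z,z'\\ \hline
\text{cost} & 2L & 2L+130 & 2L+260 & L & 100\\
\text{gain} & 6000 & 6000 & 6300 & 1800 & 600
\end{array}
\]
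Its total gain is $G=23100$.

Given prices and a demanded set $X$, a \emph{safe deviation} for vendor $i$ is a new price at which $i$ belongs to every demanded set, and at which its margin exceeds its present profit by at least $1$.

\begin{lemma}\label{lem:gadget}
In the gadget with a hard budget $B\in[R-1,R]$, for all prices and every demanded set $X$, some vendor has a safe deviation.
\end{lemma}

\begin{proof}
Suppose not. Say that a set $T$ \emph{has room} if $p(T)\le B-1$. Each of the following gives a safe deviation, so neither can occur.
\begin{description}
\item[Entry.] Some $j\notin X$ changes its margin to $1$, and an affordable set containing $j$ then has utility greater than $u(X)$.
\item[Raise.] Some $i\in X$ belongs to a set $T$ that has room, and $u(T)>u(T')+1$ for every affordable $T'$ omitting $i$. Vendor $i$ can then add $1$ to its price.
\end{description}

\textbf{The buyer's options.} Call a set \emph{loose} if its cost is below $5L$. A loose set costs at most $4L+590$. If its price does not exceed its value, that price is at most $4L+590+G$, so the set has room. A loose set has gain at most $13500$, and at most $11100$ if it contains fewer than two large items.

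Call a set \emph{full} if its cost lies in $[5L,R]$. Up to exchanging identical items, the full sets are the following, where the \emph{slack} of $S$ is $R-c(S)$.
\[
\begin{array}{c|l|c|c}
\text{level} & \text{set} & \text{gain} & \text{slack}\\ \hline
4 & \{a,b,d,z,z'\} & 15000 & 80\\
3 & \{a,y,d,z\} & 14700 & 50\\
2 & \{a,b,d,z\} & 14400 & 180\\
1 & \{a,y,d\} & 14100 & 150\\
1 & \{b,y,d\} & 14100 & 20\\
0 & \{a,b,d\} & 13800 & 280
\end{array}
\]
Every affordable set is loose or full. The margins in an affordable full set total at most its slack, and so at most $280$. Hence an affordable full set beats every loose set, and every full set of lower level, by at least $20$.

\textbf{Comparing $a$ and $b$.} We use the following fact three times.
\begin{quote}
$(*)$ Let $\{i,i'\}=\{a,b\}$ with $i\in X$. Suppose that $X$ has two large items, that this pair has utility at least $11720$, and that no affordable full set omits $i$. Then $x_{i'}\le x_i+1$.
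\end{quote}
To prove it, let $T'$ be a best affordable set omitting $i$. It is loose. The pair of large items in $X$ has room, and $i$ cannot raise, so $u(T')\ge11719$. Thus $T'$ has two large items, which must be $i'$ and $y$. Replacing $i'$ by $i$ gives a loose set whose value minus price is $u(T')+x_{i'}-x_i$. If $x_{i'}>x_i+1$, this set has room and lets $i$ raise. This proves $(*)$.

We now exclude each possibility for $X$.

\textbf{$X$ has at most one large item.} One of $a,b$ is unsold. It enters together with the large item of $X$, if there is one. This adds utility $5999$ and discards items of total gain at most $4800$.

\textbf{$X$ is loose and has two large items.} The third large vendor, $j$, could replace either of them. To prevent this entry, each must contribute utility at least $w_j-1$. This is impossible if $j=y$. So $X$ contains $y$ and one $i\in\{a,b\}$, and each contributes at least $5999$. In particular $x_i\le1$. No full set is affordable, since it would beat $X$. By $(*)$ we get $x_a+x_b\le3$, and $d$ enters with $\{a,b,d\}$.

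In the remaining cases $X$ is full. Name the identical items so that $X$ appears in the table. We have $p_d\le p_{d'}$, so a full set with $d'$ is affordable only if the same set with $d$ is. Also $x_d\le1$, or $d'$ would enter in place of $d$. Since $B\ge R-1$, a set in the table is affordable whenever the margins of its items other than $d$ total at most its slack minus $2$.

\textbf{Level 4.} The subset $\{a,b,d,z\}$ has room, and the full sets omitting $a$ have level $1$. So $a$ raises.

\textbf{Level 3.} If $\{b,y,d\}$ is unaffordable, then no affordable full set omits $a$, and $a$ raises using $\{a,y,d\}$. Otherwise $x_b\le20$. The margins in $\{a,b,d,z\}$ then total at most $70$, so this set has room and $a$ raises using it.

\textbf{Level 2.} Here $x_z\le1$, or $z'$ would enter. The subset $\{a,b,d\}$ has room. Since neither $a$ nor $b$ can raise, each is omitted by some affordable full set. By the table, $x_b\le20$ and $x_a\le150$. Then $x(X)\le172$, so $X$ itself has room and $a$ raises using $X$.

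\textbf{Level 1.} Write $X=\{i,y,d\}$ and $\{i,i'\}=\{a,b\}$. Since $z$ cannot enter with $\{a,b,d,z\}$, we have $x_a+x_b>177$. The two level $1$ sets have total slack $170$, so $\{i',y,d\}$ is unaffordable. Hence no affordable full set omits $i$, and $(*)$ gives $x_{i'}\le x_i+1$. Thus $x_i>88$, which forces $i=a$.

Since $a$ cannot raise, $\{a,b,d\}$ has no room, and so $x_a+x_b>277$. Therefore $x_a>138$ and $x_y<12$. Now $b$ enters with $\{b,y,d\}$. At margin $1$ this set is affordable and has utility $u(X)+x_a-1$.

\textbf{Level 0.} Since $y$ cannot enter with $\{a,y,d\}$, we have $x_a>147$, and hence $x_b<133$. The full sets omitting $b$ have higher level than $X$, so they are unaffordable. The pair $\{a,b\}$ has utility at least $12000-280=11720$. By $(*)$ we get $x_a\le x_b+1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
Choose $L$ so large that $GB/R<J$, and multiply all values and costs in the gadget by $B/R$. The total gain is now less than $J$. Every unaffordable set has negative utility, so at all prices the demanded sets are those of the hard budget. By Lemma~\ref{lem:gadget} there is no $\epsilon$-PNE with $\epsilon<B/R$.
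\end{proof}

The restriction $p_i\ge c_i$ matters for this example. At $B=R$, the margins $x_a=155$, $x_b=25$, $x_y=-5$ and zero elsewhere would be stable. They are sustained by an offer on which $y$ would lose money if it were accepted.

\subsection{The Complexity of Deciding Existence}

\begin{theorem}\label{thm:sigma}
Given additive values, costs and a hard budget, all integers written in binary, it is $\Sigma_2^p$-complete to decide whether the market has a PNE.
\end{theorem}

We need two lemmas. The first says that the gadget upsets an outcome of a larger market if the other vendors leave it the right amount of money. We call those other vendors and their items \emph{outside} ones.

\begin{lemma}\label{lem:embed}
Consider an additive market with a hard budget that contains the gadget. Let $X$ be demanded at $\p$, and let $Y$ be its set of outside items. Suppose that $B-p(Y)\in[R-1,R]$, and that every affordable set $Y'$ of outside items satisfies
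\[
\text{(i) } p(Y')\ge p(Y)\text{ and }u(Y')\le u(Y),\qquad\text{or}\qquad\text{(ii) } u(Y')<u(Y)-G.
\]
Then some gadget vendor has a safe deviation.
\end{lemma}

\begin{proof}
Fix the outside prices and let the gadget prices be arbitrary. Take a demanded set with outside part $Y'$ and gadget part $Z'$. If (ii) held, $Y$ alone would be better. So (i) holds, and $p(Z')\le B-p(Y)$. For any gadget set $Z$ with $p(Z)\le B-p(Y)$,
\[
u(Y)+u(Z)\le u(Y')+u(Z')\le u(Y)+u(Z').
\]
Thus $Z'$ is demanded in the gadget alone with budget $B-p(Y)$. This holds both at $\p$ and after a gadget vendor deviates, so the deviation of Lemma~\ref{lem:gadget} remains safe.
\end{proof}

We reduce from \textsc{Generalized Subset Sum}, which is $\Sigma_2^p$-complete~\cite{BKLPR,SU}. The input consists of positive integers $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_l$ and an integer $\theta\ge0$. The question is whether some $I\subseteq[k]$ satisfies $\alpha(I)+\beta(I')\ne\theta$ for all $I'\subseteq[l]$. By appending numbers larger than $\theta$ to $\beta$, we may assume $l\ge3$.

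\begin{lemma}\label{lem:sizes}
From such an instance one can compute in polynomial time a list of \emph{types} with positive integer sizes, an integer $\sigma$, and a list of \emph{forbidden} integers in $(0,\sigma/2)$, with the following properties. A \emph{filling} means a multiset of types of total size $\sigma$.
\begin{enumerate}
\item A multiset of types of total size at most $\sigma$ has at most $C=2k+4l$ members.
\item In a yes-instance there is a filling $F$ such that no sub-multiset of $F^+$ has a forbidden total size. Here $F^+$ is $F$ with one extra member of each type that occurs in $F$.
\item In a no-instance every filling has a sub-multiset with a forbidden total size.
\end{enumerate}
\end{lemma}

\begin{proof}
Create $H=2k+l$ labels $g=1,\dots,H$, each with a number $\gamma_g$ and a quota $q_g$. Each $\alpha_i$ is the number of one \emph{choice} label and one \emph{padding} label, both with quota $1$. Each $\beta_j$ is the number of one \emph{test} label with quota $4$. The quotas sum to $C$. Put
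\[
A=\sum_i\alpha_i+2\sum_j\beta_j,\qquad K=C(1+\theta+A)+1,\qquad \lambda_g=K^{H+1}+K^g.
\]
Label $g$ has two types, of sizes $\lambda_g$ and $\lambda_g+\gamma_g$. Let $\sigma=\sum_gq_g\lambda_g+A$. The forbidden numbers are four times the size of each test type, and
\[
r_0=\theta+\sum_{g\text{ a choice or test label}}\lambda_g.
\]

In base $K$ the leading digit of $\sigma$ is $C$, which gives property 1. A forbidden number has leading digit $4$ or $k+l$. Both are less than $C/2=k+2l$, so the number is below $\sigma/2$. Adding at most $C$ sizes causes no carries. Digit $g$ of such a sum counts the members with label $g$, and the units digit adds up $\gamma_g$ over the members of the larger types.

For property 2, let $I$ be a witness. For $i\in I$ take the larger choice type and the smaller padding type of $\alpha_i$, and for $i\notin I$ do the reverse. Take two members of every test type. This is a filling $F$. Four times the size of a test type can be reached only with four members of that type, and $F^+$ has three. Reaching $r_0$ within $F^+$ would give $\alpha(I)+\beta(I')=\theta$ for some $I'$.

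For property 3, note that a filling has exactly $q_g$ members with label $g$. If it has four members of one test type, we are done. Otherwise it contains both types of every test label. Its choice types determine a set $I$. Some $I'$ satisfies $\alpha(I)+\beta(I')=\theta$, and this gives a sub-multiset of total size $r_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sigma}]
\textbf{Membership.} Let $X$ be demanded at $\p$. Some decision rule selecting $X$ makes $\p$ a PNE exactly when, for each $i$ and each margin above its profit, some demanded set omits $i$. Let $\p^i$ be $\p$ with $p_i$ replaced by $c_i$ plus the profit of $i$. The condition for $i$ says that there is an affordable $T_i$ omitting $i$ such that
\[
v(T)-p^i(T)\le u(T_i,\p)\quad\text{for all }T\ni i\text{ with }p^i(T)<B.
\]
We guess $\p$, $X$ and the sets $T_i$, and verify these conditions and the optimality of $X$ in coNP. For fixed $X$ and $T_i$, the answer depends only on the signs of affine functions of $\p$ with coefficients of polynomial length. Every realizable sign pattern is realized by a rational vector of polynomial length, however many functions there are~\cite[Chapter 10]{Sch}. So the guess is short.

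\textbf{The reduction.} Take the gadget with $L=10^5$, and put
\[
Q=2R+1,\qquad P=G+R+1,\qquad V=P+G+2,\qquad B=Q\sigma.
\]
Add the following classes of identical outside vendors.
\[
\begin{array}{l|c|c|c|c}
\text{class} & \text{copies} & \text{size} & \text{cost} & \text{gain}\\ \hline
\text{plain, for each type of size } s & C+1 & s & Qs & Vs\\
\text{whole} & 2 & \sigma & Q\sigma-R & V\sigma\\
\text{bonus, for each forbidden } r & 2 & \sigma-r & Q(\sigma-r)-R & V(\sigma-r)+P
\end{array}
\]
Gadget items have size zero. Call the whole and bonus items \emph{special}. Two special items have total size at least $\sigma+1$ and so cost more than $B$. An affordable set therefore has at most one special item and total size at most $\sigma$. If its size is below $\sigma$, its utility is at most
\begin{equation}\label{eq:short}
V(\sigma-1)+P+G=V\sigma-2.
\end{equation}

\textbf{Yes-instances.} Take $F$ from Lemma~\ref{lem:sizes}. Let plain vendors corresponding to $F^+$ price at cost, and let all other vendors price above $B$. The buyer selects a set corresponding to $F$, with utility $V\sigma$.

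Suppose that a vendor moves to a positive margin and is selected. A copy of $F$ avoiding this vendor is still available, so the selected set has utility at least $V\sigma$. By~\eqref{eq:short} it has size $\sigma$. The deviator is not a gadget vendor, since plain items of total size $\sigma$ use the entire budget. It is not a plain or whole vendor, since the utility would then be below $V\sigma$. It is not a bonus vendor, since the other selected items would form a sub-multiset of $F^+$ with a forbidden total. So we have a PNE.

\textbf{No-instances.} Suppose that a PNE sells $X$, with outside part $Y$. Every outside class has an unsold member, who would undercut a positive margin. So $Y$ is sold at cost. Its size is $\sigma$, since otherwise a whole vendor would enter alone, by~\eqref{eq:short}.

If $Y$ has only plain items, it is a filling and $u(X)=V\sigma$. It has a subset of forbidden total size $r$. A bonus vendor for $r$ enters with this subset, at total price $B-R+1$ and utility $V\sigma+P-1$.

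So $Y$ contains a special item, $B-p(Y)=R$, and $u(Y)\ge V\sigma$. We check the remaining condition of Lemma~\ref{lem:embed}. An affordable outside set $Y'$ of size below $\sigma$ has $u(Y')\le V(\sigma-1)+P<u(Y)-G$. One of size $\sigma$ has $p(Y')\ge B-R=p(Y)$. It also has $u(Y')\le u(Y)$, unless $Y'$ contains a bonus item and $Y$ does not. In that case the margins in $Y'$ total at most $R$, so
\[
u(Y')\ge V\sigma+P-R>V\sigma+G\ge u(X),
\]
which is impossible. Lemma~\ref{lem:embed} now gives a profitable deviation, a contradiction.
\end{proof}

\section{Monotone Valuations and Soft Budgets}

We now show that non-existence disappears when the jump does. Call an outcome \emph{competitive} if every unsold item is priced at cost.

\begin{theorem}\label{thm:soft}
Let the budget be soft, and let the monotone valuation and the costs be arbitrary.
\begin{enumerate}
\item Some decision rule has a competitive PNE.
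\item For every $\epsilon>0$, some price vector is a competitive $\epsilon$-PNE under every decision rule.
\end{enumerate}
\end{theorem}

For real $s$ let $\phi(s)=s+f(\max\{0,s-B\})$. As the budget is soft, $\phi$ maps the interval on which it is finite onto $\mathbb R$, and is continuous and strictly increasing there. Let $\psi$ be its inverse. For a utility level $M\in\mathbb R$ define
\[
\rho_M(T)=\psi\bigl(v(T)-M\bigr)-c(T),\qquad \tau_M=\max_{T\subseteq N}\rho_M(T).
\]
Thus $\rho_M(T)$ is the total margin at which $T$ gives utility exactly $M$:
\begin{equation}\label{eq:level}
u(T)\le M\iff x(T)\ge\rho_M(T),
\end{equation}
and equality on one side is equivalent to equality on the other.

\begin{lemma}\label{lem:greedy}
There are vectors $x^M\in\mathbb R^n_{\ge0}$, depending continuously on $M$, such that
\begin{equation}\label{eq:poly}
x^M(N\setminus T)\le\tau_M-\rho_M(T)\quad\text{for all }T\subseteq N,
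\end{equation}
and such that, for each $i$, equality holds for some set omitting $i$.
\end{lemma}

\begin{proof}
Start from the zero vector, which satisfies~\eqref{eq:poly}. For $i=1,\dots,n$, raise coordinate $i$ as far as~\eqref{eq:poly} permits:
\[
x_i^M=\min_{T\not\ni i}\Bigl(\tau_M-\rho_M(T)-\sum_{j<i,\ j\notin T}x_j^M\Bigr).
\]
By induction these numbers are nonnegative and continuous in $M$. A minimizing set is tight after step $i$. It stays tight, because later steps only increase coordinates and preserve~\eqref{eq:poly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
The function $M\mapsto\tau_M$ is continuous and strictly decreasing, and tends to $-\infty$. Also $\tau_0\ge\rho_0(\emptyset)=0$. So it has a unique zero $\overline M\ge0$.

Put $\Delta(M)=x^M(N)-\tau_M$. Taking $T=\emptyset$ in~\eqref{eq:poly} gives $\Delta(0)\le0$, while $\Delta(\overline M)\ge0$. Let $M^*$ be the largest zero of $\Delta$ in $[0,\overline M]$. Write $x^*=x^{M^*}$, and let $\p^*$ be the prices with these margins.

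\textbf{An exact PNE.} Since $x^*(N)=\tau_{M^*}$, inequality~\eqref{eq:poly} reads $x^*(T)\ge\rho_{M^*}(T)$. By~\eqref{eq:level}, every set has utility at most $M^*$. Moreover, each $i$ is omitted by a set $T_i$ of utility exactly $M^*$.

Let $X$ maximize $\rho_{M^*}$. By~\eqref{eq:poly} we have $x^*(N\setminus X)=0$, and hence $x^*(X)=\rho_{M^*}(X)$. So $X$ is demanded and all items outside it are priced at cost. Let the buyer select $X$. Every vendor $i$ then earns $x_i^*$. To earn more it must raise its price. Every set containing $i$ then falls below utility $M^*$, while $T_i$ is unaffected, so $i$ is not sold. This proves part 1.

\textbf{Arbitrary tie-breaking.} If $M^*=\overline M$, then $x^*=0$ and the argument above works for any demanded set. Otherwise take $M\in(M^*,\overline M)$. By the choice of $M^*$ we have $x^M(N)>\tau_M>0$. Use the margins $x=\kappa x^M$, where $\kappa=\tau_M/x^M(N)<1$. For every $T$,
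\[
x(T)=\tau_M-\kappa\,x^M(N\setminus T)\ \ge\ \tau_M-x^M(N\setminus T)\ \ge\ \rho_M(T).
\]
A maximizer of $\rho_M$ has equality throughout. By~\eqref{eq:level}, the demanded sets are exactly the sets with equality throughout. For them the first inequality forces $x^M(N\setminus T)=0$. So under every decision rule the outcome is competitive and vendor $i$ earns $x_i$.

As $M\downarrow M^*$, these margins tend to $x^*$. At $\p^*$, if $i$ adds $\epsilon$ to its price, then $T_i$ is strictly better than every set containing $i$. Utility is continuous in prices as a map into $[-\infty,\infty)$, so these finitely many strict inequalities persist for $M$ close to $M^*$. A vendor that raises its price by $\epsilon$ or more is then not sold. This proves part 2.
\end{proof}

Theorems~\ref{thm:none} and~\ref{thm:soft} together give a characterization.

\begin{corollary}
For any budget and fee in our model, the following are equivalent: the budget is soft; every market with a monotone valuation and arbitrary costs has a PNE; every additive market with seven vendors and arbitrary costs has a PNE.
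\end{corollary}

\section{Social Welfare}

We now compare the best equilibrium with $\OPT$. If $X$ is demanded and $S\subseteq X$, then
\begin{equation}\label{eq:subset}
u(X)\le W(X)\qquad\text{and}\qquad W(S)\le W(X).
\end{equation}
Indeed, the welfare of a set is the sum of its utility, its margins and its fee. The last two terms are nonnegative, and none of the three is larger for $S$ than for $X$.

\begin{theorem}\label{thm:two}
Under a soft budget, every market with a subadditive valuation has PoS at most $2$. For every soft budget with $f(B)=\infty$, there are additive markets with two vendors whose PoS is arbitrarily close to $2$.
\end{theorem}

\begin{proof}
Let $X$ be sold in a competitive outcome, such as those of Theorem~\ref{thm:soft}, and let $O$ attain $\OPT$. The set $O\setminus X$ is priced at cost and is therefore affordable. Hence
\[
W(O\setminus X)=u(O\setminus X)\le u(X)\le W(X).
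\]
By~\eqref{eq:subset} we also have $W(O\cap X)\le W(X)$. Subadditivity gives $\OPT\le2W(X)$.

For the lower bound take $V>B$, and let $c_1=0$, $v_1=V+1$, $c_2=B$ and $v_2=V$. At price $B$, item $1$ alone beats every set omitting it. So vendor $1$ earns at least $B$ in any PNE. Selling both items would then require spending at least $2B$, which the fee forbids. Every PNE thus sells item $1$ alone and has welfare $V+1$, while $\OPT=2V+1-B$. Now let $V\to\infty$.
\end{proof}

The fee need not actually be paid. A buyer with a hard budget $B$, or a platform acting for that buyer, can commit to choosing as if the budget were $B-\delta$ with the fee of Example~\ref{ex:fee}. The chosen set $X$ then has price below $B$. It also satisfies $v(X)-p(X)\ge u(X)\ge v(T)-p(T)$ whenever $p(T)\le B-\delta$. This gives the following.

\begin{corollary}
For every market and every $\delta\in(0,B)$, there is a purchasing rule that never spends more than $B$, always buys a set at least as good for the buyer as any set priced at most $B-\delta$, and admits a PNE among the vendors. If the valuation is subadditive, some PNE has at least half the optimal welfare for budget $B-\delta$.
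\end{corollary}

Without this concession, even the best equilibrium can be very poor.

\begin{theorem}\label{thm:linear}
For every budget, every fee with $J>0$ and every $n\ge11$, there is an additive market with $n$ vendors that has a PNE and has PoS greater than $n-10$. The same welfare loss occurs in every $\epsilon$-PNE of this market when $\epsilon$ is small enough.
\end{theorem}

\begin{proof}
We first build a market with a hard budget. Let $m=n-9$, $V=G+m+2$ and $Q>R$, and put $B=mQ+R$. The market consists of the gadget, $m+1$ identical \emph{bulk} vendors with cost $Q$ and gain $V$, and one vendor $h$ with cost $B-1$ and gain $V+1$.

Let $h$ post $B$ and let all other vendors price above $B$. The buyer takes $h$ and has utility $V$. Vendor $h$ cannot charge more. No other item fits together with $h$, and any other item alone gives utility below $V$ at a positive margin. So this is a PNE.

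Now consider any $\epsilon$-PNE with $\epsilon\le1/m$, and let $X$ be the set sold. We claim that $X=\{h\}$. If $h\in X$, nothing else fits. So suppose that $h\notin X$, and let $Y$ be the set of bulk items sold.

At most $m$ bulk items fit the budget, so some bulk vendor is unsold. It would undercut any margin above $\epsilon$, and hence $x(Y)\le1$. If $|Y|<m$, it enters together with $Y$, at total price at most $mQ+2$ and utility at least $u(X)-G+V-1>u(X)$. Therefore $|Y|=m$, $B-p(Y)\in[R-1,R]$ and $u(Y)\ge mV-1$.

Since $X$ is demanded, $Y$ consists of $m$ cheapest bulk items. Every other set of $m$ bulk items thus satisfies condition (i) of Lemma~\ref{lem:embed}. Any other affordable outside set is $\{h\}$ or has fewer bulk items. Its utility is at most $(m-1)V+1<u(Y)-G$, which is condition (ii). So some gadget vendor can gain at least $1>\epsilon$. This contradiction proves the claim.

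Every such equilibrium has welfare $V+1$, whereas $\OPT\ge mV$. The ratio exceeds $m-1=n-10$.

Finally, the total gain does not depend on $Q$. As in the proof of Theorem~\ref{thm:none}, take $Q$ large and rescale to the given budget, so that the total gain falls below $J$. The demanded sets are then those of the hard budget.
\end{proof}

This bound is optimal up to the additive constant. If $v$ is subadditive and every $c_i<B$, as in the market above, then every PNE has welfare at least $\OPT/n$. To see this, let $X$ be the set sold. For $i\in X$ we have $W(\{i\})\le W(X)$ by~\eqref{eq:subset}. For $i\notin X$ we have $W(\{i\})\le u(X)\le W(X)$, since otherwise $i$ could sell at a small positive margin. Summing over an optimal set gives the bound.

\section{Conclusion and Future Work}

With production costs, a hard budget behaves very differently from the steep continuous penalties that approximate it. Any jump in the buyer's utility at the budget permits additive markets with no pure equilibrium, and others whose best pure equilibrium loses a linear factor. Removing the jump restores existence for all monotone valuations, and brings the price of stability down to $2$ for subadditive ones. A platform that buys on a user's behalf can obtain this by tapering off spending just short of the limit.

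Our negative results use positive costs, exclude prices below cost, and concern pure strategies. They say nothing about existence in the zero-cost model of~\cite{BLS}. The main question they raise is whether mixed equilibria under a hard budget can always recover a constant fraction of $\OPT$, even for additive valuations. It would also be interesting to know how much a soft budget helps when vendors hold several items and must price each one separately.

\end{document}
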